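\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,float,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{A nine-point multigrid relaxation without Schur complement solves for elliptic distributed control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bilinear finite elements on a uniform square grid turn the two-dimensional Poisson control problem into a saddle-point system. For standard coarsening, He obtained the smoothing factor $1/3$ with a Braess--Sarazin relaxation that solves a Schur complement system in every step. We construct an explicit nine-point relaxation that needs no inner solve. Its smoothing factor is below $\mu_*=0.2563\ldots$ for every grid size $h$ and regularization parameter $\beta$, and tends to $1/17$ as $h^4/\beta\to0$. No nine-point stencil for the equivalent complex system has a smaller uniform bound or a smaller limit. For the Dirichlet problem on the unit square, with bilinear interpolation and Galerkin coarsening, we also prove convergence with explicit constants. The two-grid convergence factor with one smoothing step is below $0.32$ for all $h$ and $\beta$, and tends to $1/17$ as $h\to0$ with $\beta$ fixed. The $W(1,1)$-cycle has contraction number at most $0.14$, for all $\beta$ and any number of levels.
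\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\Omega=(0,1)^2$. Given a target $\hat u$, boundary data $g$ and a regularization parameter $\beta>0$, we study the control problem \cite{Rees}
\begin{equation}\label{eq:problem}
\min_{u,f}\ \frac12\|u-\hat u\|^2_{L^2(\Omega)}+\beta\|f\|^2_{L^2(\Omega)}
\quad\text{subject to}\quad
-\triangle u=f\ \text{in }\Omega,\quad u=g\ \text{on }\partial\Omega .
\end{equation}
Throughout, it is discretized by bilinear ($Q_1$) elements on a uniform grid of size $h$, and coarse grids are obtained by doubling $h$.

Multigrid methods for such problems are known to converge robustly in $h$ and $\beta$; see \cite{TZ}, and \cite{BLS} for $W$-cycles with sufficiently many smoothing steps. Quantitative rates usually come from local Fourier analysis (LFA). It has been applied to collective Gauss--Seidel relaxation for finite differences \cite{BKK} and to collective Jacobi relaxation for finite elements \cite{PT1,PT2}.

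The work closest to ours is that of He \cite{He}, who used the five-point Laplacian as an approximate inverse of the $Q_1$ mass matrix within Braess--Sarazin relaxation (BSR) \cite{BS}. The main theorem of \cite{He} states that the optimal smoothing factor of this scheme is $1/3$. We know of no smaller bound for this system that is uniform in $h$ and $\beta$. The theorem assumes an exact Schur complement solve in each step. The practical variant replaces this solve by three inner $V(2,2)$-cycles and is examined only numerically. He and Liu \cite{HL1} later treated finite differences. Their BSR also involves a Schur complement system, and the optimal smoothing factor of their collective Jacobi relaxation tends to $3/5$ on fine grids.

For scalar problems, good smoothers can be given by explicit stencils. For the $Q_1$ Laplacian, Bolten, Huckle and Kravvaritis \cite{BHK} found a nine-point smoother with factor $1/17$ (see also \cite[Section 3.1]{HLW}). For the five-point Laplacian, the best symmetric nine-point smoother was determined in \cite{HLW}. Complex relaxation parameters for complex-shifted systems were optimized in \cite{HG}. A nine-point Vanka smoother for the shifted five-point Laplacian, with factor close to $7/25$ for shifts of size $O(1/h)$, appears in \cite{HL2}. Problem \eqref{eq:problem} is equivalent to a shifted system, but its shift can have any size relative to the grid.

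In this work we give a nine-point relaxation that covers all these shifts. Set
\begin{equation}\label{eq:constants}
\gamma=\frac{h^2}{6\sqrt{2\beta}},\qquad
\delta=\frac{95\sqrt{57}-629}{128}=0.6893302\ldots,\qquad
\mu_*=\frac{\delta}{2+\delta}=0.2563204\ldots
\end{equation}
Our main result, Theorem \ref{thm:main}, bounds the smoothing factor by
\begin{equation}\label{eq:muhat}
\hat\mu(\gamma)=\left(\frac{17^{-2}+\mu_*^2\gamma^2}{1+\gamma^2}\right)^{1/2}<\mu_* .
\end{equation}
For $h\le1/64$ and $\beta\ge10^{-8}$, the range of the finest grids tested in \cite{He}, this is less than $0.091$. A step costs one residual and one complex nine-point product. The limits of $\hat\mu$ as $\gamma\to0$ and $\gamma\to\infty$ are both optimal among nine-point stencils. For the Dirichlet problem on $\Omega$ we then prove two-grid bounds of $0.32$ and $0.11$ for one and two smoothing steps, and the bound $0.14$ for the $W(1,1)$-cycle. With one step and fixed $\beta$, the two-grid factor tends to $1/17$ as $h\to0$. The two-grid LFA factors computed numerically in \cite{He} for exact BSR are $0.333$ and $0.111$.

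The construction rests on one observation. At every high frequency, the symbol of the system is a convex combination of its values at three fixed frequencies, with weights that do not depend on $h$ or $\beta$. Our smoother is the same combination of the three reciprocal values.

Section \ref{sec:relax} defines the relaxation. Section \ref{sec:smoothing} contains the smoothing analysis, including an improvement of exact BSR itself from $1/3$ to $\mu_*$. Section \ref{sec:conv} proves the convergence bounds, and Section \ref{sec:concl} concludes.

\section{Discretization and relaxation}\label{sec:relax}

Let $K$ and $M$ be the $Q_1$ stiffness and mass matrices on the interior nodes. With a multiplier $\tau$, the discrete optimality system is \cite{He,Rees}
\begin{equation}\label{eq:kkt}
\mathcal L\begin{pmatrix}f\\u\\\tau\end{pmatrix}
=\begin{pmatrix}2\beta M&0&-M\\0&M&K\\-M&K&0\end{pmatrix}
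\begin{pmatrix}f\\u\\\tau\end{pmatrix}
=\begin{pmatrix}0\\b_u\\b_\tau\end{pmatrix}.
\end{equation}
Given an approximate inverse $A$ of $M$, exact BSR has the error-propagation operator
\begin{equation}\label{eq:bsr}
I-\omega_B\mathcal K^{-1}\mathcal L,\qquad
\mathcal K=\begin{pmatrix}2\beta A^{-1}&0&-M\\0&A^{-1}&K\\-M&K&0\end{pmatrix}.
\end{equation}
In \cite{He}, $A$ is the five-point Laplacian. Applying $\mathcal K^{-1}$ requires a solve with $\frac1{2\beta}MAM+KAK$.

To avoid this solve we use the standard complex form of such systems; see, for example, \cite{ANA}. Let $\sigma=(2\beta)^{-1/2}$ and $\imath^2=-1$. The first row of \eqref{eq:kkt} gives $f=\sigma^2\tau$, and the other two rows become
\begin{equation}\label{eq:complex}
H\psi=b_h,\qquad H=K+\imath\sigma M,\quad \psi=u+\imath\sigma\tau,\quad b_h=b_\tau+\imath\sigma b_u .
\end{equation}
Put $z=\imath\gamma=\imath\sigma h^2/6$ and
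\[
\ell_1=4+z,\qquad \ell_2=6+3z,\qquad \ell_3=3+6z .
\]
With the stencils
\[
Q_1=\frac1{16}\begin{bmatrix}1&-2&1\\-2&4&-2\\1&-2&1\end{bmatrix},\qquad
Q_3=\frac18\begin{bmatrix}1&2&1\\2&4&2\\1&2&1\end{bmatrix},\qquad
Q_2=I-Q_1-Q_3,
\]
applied with zero boundary values, the \emph{nine-point relaxation} is
\begin{equation}\label{eq:relax}
\psi\leftarrow\psi+\omega G(b_h-H\psi),\qquad
G=\frac32\left(\frac{Q_1}{\ell_1}+\frac{Q_2}{\ell_2}+\frac{Q_3}{\ell_3}\right).
\end{equation}
The real unknowns are $u=\operatorname{Re}\psi$, $\tau=\sigma^{-1}\operatorname{Im}\psi$ and $f=\sigma^2\tau$. The error in $\psi$ is propagated by $S=I-\omega GH$.

As in \cite{HG}, the parameter $\omega$ is complex. Define
\begin{equation}\label{eq:d}
d(z)=(d_1,d_2,d_3)=\left(\frac{4(1+z)^2}{3(2+z)(4+z)},\ \frac{(1-5z)^2}{3(4+z)(1+2z)},\ \frac{(1-z)^2}{(2+z)(1+2z)}\right).
\end{equation}
These are the numbers $(\ell_j-\ell_k)^2/(\ell_j\ell_k)$ for $(j,k)=(1,2),(1,3),(2,3)$. We take
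\begin{equation}\label{eq:omega}
\omega=\frac1{1+r\cdot d(z)},\qquad
r=\left(\frac{\varepsilon}{56},\ \frac{\varepsilon}{196},\ \frac18-\frac{\varepsilon}{147}\right),\qquad
\varepsilon=12\delta-\frac32 ,
\end{equation}
where $r\cdot d=\sum_jr_jd_j$. The denominator does not vanish, by \eqref{eq:Vsq} below. In a multigrid cycle each level uses its own $\gamma$.

\section{Smoothing analysis}\label{sec:smoothing}

We use the standard notions of LFA \cite{TOS}. The symbol of a stencil $L=[s_{\boldsymbol k}]$ is $\wt L(\bt)=\sum_{\boldsymbol k}s_{\boldsymbol k}e^{\imath\bt\cdot\boldsymbol k}$. A nine-point stencil is one supported in $\{-1,0,1\}^2$. The high frequencies form the set
\[
T^{\rm high}=[-\pi,\pi]^2\setminus(-\pi/2,\pi/2)^2 .
\]

\begin{definition}
The smoothing factor of an error-propagation operator $\mathcal S$ is
\[
\mu_{\rm loc}(\mathcal S)=\max_{\bt\in T^{\rm high}}\rho\big(\wt{\mathcal S}(\bt)\big),
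\]
where $\rho$ denotes the spectral radius.
\end{definition}

As an iteration for $(f,u,\tau)$, scheme \eqref{eq:relax} has a $3\times3$ symbol whose eigenvalues are $0$, $\wt S$ and the conjugate of $\wt S$. Its smoothing factor for \eqref{eq:kkt} is therefore $\mu_{\rm loc}(S)$.

\subsection{Fourier representation of mass and stiffness operators}

Write
\[
x=\cos^2(\theta_1/2),\qquad y=\cos^2(\theta_2/2),\qquad x'=1-x,\qquad y'=1-y .
\]
Then $\bt\in T^{\rm high}$ exactly when $\min(x,y)\le1/2$. The one-dimensional stiffness and mass stencils $\frac1h[-1\ \ 2\ \ {-1}]$ and $\frac h6[1\ \ 4\ \ 1]$ have symbols $4x'/h$ and $h(1+2x)/3$. Hence $\wt M=\frac{h^2}9(1+2x)(1+2y)$ and
\begin{equation}\label{eq:Hsymbol}
\wt H=\frac23(1+2x)(1+2y)\big(t(x)+t(y)+z\big),\qquad t(x)=\frac{2(1-x)}{1+2x}.
\end{equation}
The symbols of $Q_1,Q_2,Q_3$ are
\[
\alpha_1=x'y',\qquad \alpha_2=x+y-3xy,\qquad \alpha_3=2xy .
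\]

\begin{lemma}\label{lem:bary}
Let $\bt^{(1)}=(\pi,\pi)$, $\bt^{(2)}=(\pi,0)$ and $\bt^{(3)}=(\pi/2,0)$. Every nine-point stencil $L$ that is invariant under the symmetries of the square satisfies $\wt L=\sum_j\alpha_j\wt L(\bt^{(j)})$. In particular,
\[
\sum_j\alpha_j=1,\qquad \wt H=\frac23\sum_j\alpha_j\ell_j,\qquad \wt M=\frac{h^2}9(\alpha_1+3\alpha_2+6\alpha_3).
\]
Moreover $\alpha_1,\alpha_3\ge0$ everywhere, and $\alpha_2\ge0$ on $T^{\rm high}$.
\end{lemma}

\begin{proof}
The symbols of these stencils form the space spanned by $1$, $x+y$ and $xy$. The $\alpha_j$ lie in this space, and $\alpha_j(\bt^{(k)})$ is $1$ for $j=k$ and $0$ otherwise. So they form its Lagrange basis. The function $\alpha_2$ is affine in $y$, with values $x$ at $y=0$ and $1-2x$ at $y=1$. It is thus nonnegative for $x\le1/2$, and by symmetry for $y\le1/2$.
\end{proof}

It follows that $\wt S=1-\omega F$, where
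\begin{equation}\label{eq:F}
F=\Big(\sum_j\alpha_j\ell_j\Big)\Big(\sum_j\frac{\alpha_j}{\ell_j}\Big)=1+p\cdot d(z),
\qquad p=(\alpha_1\alpha_2,\ \alpha_1\alpha_3,\ \alpha_2\alpha_3).
\end{equation}
The frequency enters only through $p$, and the parameters $h,\beta$ only through $d$. Note that $0\le p_2=2xx'yy'\le1/8$. Let $F^0$ and $F^\infty$ be the functions \eqref{eq:F} for
\[
d(0)=\left(\tfrac16,\tfrac1{12},\tfrac12\right)\qquad\text{and}\qquad d(\infty)=\left(\tfrac43,\tfrac{25}6,\tfrac12\right).
\]

\begin{lemma}\label{lem:ends}
For all $\bt$ we have $F^0\le9/8$ and $F^\infty\le1+\delta$. Both bounds are attained on $T^{\rm high}$. Wherever $\alpha_2\ge0$, both functions are at least $1$.
\end{lemma}

\begin{proof}
If $\alpha_2\ge0$, then $p\ge0$, which gives the lower bounds. In this case the upper bound for $F^0$ is Kantorovich's inequality. Indeed, at $z=0$ we have $\ell_j+18/\ell_j\le9$ for each $j$. Averaging with weights $\alpha_j$ and applying the arithmetic--geometric mean inequality gives $18F^0\le81/4$. Equality holds at $(x,y)=(1/4,1)$. If $\alpha_2<0$, then $p_1,p_3\le0$, so $F^0\le1+p_2/12<9/8$.

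For $F^\infty$, put $X=1+2x$, $Y=1+2y$ and $s=\sqrt{XY}\in[1,3]$. Then
\[
F^\infty=XY\Big(\alpha_1+\frac{\alpha_2}3+\frac{\alpha_3}6\Big)
=\frac{XY\,(21-5(X+Y)+XY)}{12}\le\frac{s^2(21-10s+s^2)}{12},
\]
with equality for $X=Y$. On $[1,3]$ the right-hand side is largest at $s=(15-\sqrt{57})/4$, where it equals $1+\delta$. Since this $s$ is less than $2$, the point $X=Y=s$ is a high frequency.
\end{proof}

\subsection{LFA for the nine-point relaxation scheme}

Lemma \ref{lem:ends} confines $p$ to a polytope with six vertices. This reduces the estimate for all frequencies and parameters to six polynomial inequalities in one variable.

\begin{theorem}\label{thm:main}
For all $h,\beta>0$, the relaxation \eqref{eq:relax} with parameter \eqref{eq:omega} satisfies $|\wt S(\bt)|\le\hat\mu(\gamma)$ wherever $\alpha_2(\bt)\ge0$. In particular, its smoothing factor for the control system \eqref{eq:kkt} satisfies
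\[
\mu_{\rm loc}(S)\le\left(\frac{17^{-2}+\mu_*^2\gamma^2}{1+\gamma^2}\right)^{1/2}<\mu_*=\frac{95\sqrt{57}-629}{95\sqrt{57}-373}.
\]
\end{theorem}

\begin{proof}
If $\alpha_2\ge0$, then by Lemma \ref{lem:ends} the vector $p$ lies in
\[
\mathcal P=\{v\in\mathbb R^3:\ v\ge0,\ \ v\cdot d(0)\le1/8,\ \ v\cdot d(\infty)\le\delta\}.
\]
The vertices of $\mathcal P$ are
\begin{gather*}
v^0=0,\qquad v^1=\left(0,0,\tfrac14\right),\qquad v^2=\left(\tfrac{3\delta}4,0,0\right),\qquad v^3=\left(0,\tfrac{6\delta}{25},0\right),\\
v^4=\left(\tfrac\varepsilon{14},0,\tfrac14-\tfrac\varepsilon{42}\right),\qquad
v^5=\left(0,\tfrac\varepsilon{49},\tfrac14-\tfrac\varepsilon{294}\right).
\end{gather*}
Both upper constraints are active at $v^4$ and $v^5$, and $r=(v^4+v^5)/4$. Hence $r\cdot d(0)=1/16$ and $r\cdot d(\infty)=\delta/2$. By \eqref{eq:omega} and \eqref{eq:F},
\begin{equation}\label{eq:Saffine}
\wt S=\omega\,(r-p)\cdot d(z).
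\end{equation}
The modulus of this expression is convex in $p$, so it suffices to bound it at the vertices.

We clear denominators with $N=(2+z)(4+z)(1+2z)$. Listing coefficients in increasing powers of $z$,
\[
N=(8,22,13,2),\quad Nd_1=\tfrac43(1,4,5,2),\quad Nd_2=\tfrac13(2,-19,40,25),\quad Nd_3=(4,-7,2,1).
\]
Put $W_v=N\,(v-r)\cdot d$ and
\begin{equation}\label{eq:V}
V=N(1+r\cdot d)=\left(\tfrac{17}2,\ \tfrac{169}8+\tfrac{65\varepsilon}{588},\ \tfrac{53}4+\tfrac{17\varepsilon}{98},\ 2+\delta\right)
\approx(8.5,\ 21.8736,\ 14.4247,\ 2.6893).
\end{equation}
Let $s=\gamma^2$. At $z=\imath\gamma$, a real cubic $(a_0,a_1,a_2,a_3)$ has squared modulus
\[
a_0^2+(a_1^2-2a_0a_2)s+(a_2^2-2a_1a_3)s^2+a_3^2s^3 .
\]
In particular,
\begin{equation}\label{eq:Vsq}
|V|^2=\tfrac{289}4+(233.234\ldots)s+(90.422\ldots)s^2+(7.232\ldots)s^3>0 .
\end{equation}
The required inequality $|W_v/V|\le\hat\mu(\gamma)$ is equivalent to
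\[
\Phi_v(s):=(17^{-2}+\mu_*^2s)|V|^2-(1+s)|W_v|^2\ge0 .
\]
The coefficients of the quartics $\Phi_v$ lie in $\mathbb Q(\sqrt{57})$ and are listed in Table \ref{tab:phi}. The zero entries are exact, since the coefficients of $s^0$ and $s^4$ are
\[
64\,\big(v\cdot d(0)\big)\big(\tfrac18-v\cdot d(0)\big)\qquad\text{and}\qquad 4\,\big(v\cdot d(\infty)\big)\big(\delta-v\cdot d(\infty)\big).
\]

\begin{table}[H]
\centering
\caption{Coefficients of $W_v$ (to within $10^{-4}$) and of $\Phi_v$ (to within $10^{-2}$).}\label{tab:phi}
\begin{tabular}{c|rrrr|rrrrr}
\hline
$v$&$1$&$z$&$z^2$&$z^3$&$1$&$s$&$s^2$&$s^3$&$s^4$\\
\hline
$v^0$&$-0.5000$&$0.1264$&$-1.4247$&$-0.6893$&$0$&$6.71$&$14.84$&$3.29$&$0$\\
$v^1$&$0.5000$&$-1.6236$&$-0.9247$&$-0.4393$&$0$&$1.74$&$12.65$&$6.34$&$0.28$\\
$v^2$&$0.1893$&$2.8837$&$2.0219$&$0.6893$&$0.21$&$-2.03$&$7.97$&$5.38$&$0$\\
$v^3$&$-0.3897$&$-0.9214$&$0.7811$&$0.6893$&$0.10$&$3.94$&$12.30$&$3.61$&$0$\\
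$v^4$&$0.5000$&$2.0849$&$1.9775$&$0.6893$&$0$&$2.93$&$12.23$&$4.45$&$0$\\
$v^5$&$0.5000$&$-2.3377$&$0.8719$&$0.6893$&$0$&$0.71$&$7.06$&$1.51$&$0$\\
\hline
\end{tabular}
\end{table}

Five of the quartics have no negative coefficient. The remaining one satisfies $\Phi_{v^2}(s)\ge0.2-2.1s+7.9s^2$ for $s\ge0$, and this quadratic has negative discriminant. So $\Phi_v\ge0$ at every vertex. The bound on $\mu_{\rm loc}(S)$ now follows from Lemma \ref{lem:bary}.
\end{proof}

The uniform bound extends to other shifts.

\begin{corollary}
Let $\operatorname{Re}\lambda\ge0$, and define $G$ and $\omega$ with $z=\lambda h^2/6$. Then $I-\omega G(K+\lambda M)$ has smoothing factor at most $\mu_*$.
\end{corollary}

\begin{proof}
The coefficients in \eqref{eq:V} are positive and satisfy $a_1a_2>a_0a_3$. By the Routh--Hurwitz criterion, $V$ has no zero with $\operatorname{Re}z\ge0$. For fixed $\bt\in T^{\rm high}$, the function $\wt S=-W_p/V$ is therefore bounded and analytic on this half-plane. On the imaginary axis $|\wt S|\le\mu_*$, by Theorem \ref{thm:main}, conjugation and continuity. The maximum principle gives the claim.
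\end{proof}

We next show that neither constant in \eqref{eq:muhat} can be lowered.

\begin{lemma}\label{lem:lower}
Let $\wt L=\sum_j\alpha_jl_j$ with nonzero $l_j\in\mathbb C$, and let $B$ be any nine-point stencil with complex entries. Then, at every $\bt\in T^{\rm high}$,
\[
\mu_{\rm loc}(I-BL)\ge\frac{\big|\wt L\sum_j\alpha_j/l_j-1\big|}{1+|\wt L|\sum_j\alpha_j/|l_j|}.
\]
\end{lemma}

\begin{proof}
Both $\wt L$ and $T^{\rm high}$ are invariant under the symmetries of the square. Averaging $B$ over these symmetries cannot increase $\mu_{\rm loc}$, so we may assume that $B$ is invariant. Let $e=1-\wt B\wt L$ and $e_j=e(\bt^{(j)})$. By Lemma \ref{lem:bary}, $\wt B=\sum_j\alpha_j(1-e_j)/l_j$. Hence
\[
\wt L\sum_j\frac{\alpha_j}{l_j}-1=-e+\wt L\sum_j\frac{\alpha_je_j}{l_j}.
\]
As $\bt$ and all $\bt^{(j)}$ are high frequencies, $|e|$ and $|e_j|$ are at most $\mu_{\rm loc}(I-BL)$. The triangle inequality completes the proof.
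\end{proof}

\begin{theorem}\label{thm:opt}
Let $\mu_{\rm opt}(\gamma)$ be the infimum of $\mu_{\rm loc}(I-BH)$ over all nine-point stencils $B$ with complex entries. Then
\[
\lim_{\gamma\to0}\mu_{\rm opt}(\gamma)=\frac1{17},\qquad
\lim_{\gamma\to\infty}\mu_{\rm opt}(\gamma)=\sup_{\gamma>0}\mu_{\rm opt}(\gamma)=\mu_* .
\]
The same three equalities hold for $\mu_{\rm loc}(S)$.
\end{theorem}

\begin{proof}
We have $\mu_{\rm opt}\le\mu_{\rm loc}(S)\le\hat\mu$. For $L=H$, the lower bound in Lemma \ref{lem:lower} tends to $(F^0-1)/(F^0+1)$ as $\gamma\to0$, and to $(F^\infty-1)/(F^\infty+1)$ as $\gamma\to\infty$. At the maximizers in Lemma \ref{lem:ends}, these limits are $1/17$ and $\mu_*$.
\end{proof}

\subsection{LFA for Braess--Sarazin relaxation scheme}

The limit $\gamma\to\infty$ of our construction is an approximate inverse of the mass matrix:
\[
A_9=\frac9{h^2}\Big(Q_1+\frac{Q_2}3+\frac{Q_3}6\Big)
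=\frac3{16h^2}\begin{bmatrix}1&-6&1\\-6&20&-6\\1&-6&1\end{bmatrix}.
\]
Its symbol $3(x'+y'+x'y')/h^2$ is positive for $\bt\ne0$, so it can replace the five-point Laplacian in the algorithm of \cite{He}.

\begin{theorem}\label{thm:bsr}
For all $h,\beta>0$, exact BSR \eqref{eq:bsr} with $A=A_9$ and $\omega_B=2/(2+\delta)$ has smoothing factor $\mu_*$. No nine-point stencil $A$ whose symbol is nonzero on $T^{\rm high}$ gives a smaller factor, for any $\omega_B$.
\end{theorem}

\begin{proof}
As computed in \cite{He},
\[
\det(\wt{\mathcal L}-\lambda\wt{\mathcal K})=-(1-\lambda)^2\,(\wt M-\lambda/\wt A)\,(2\beta\wt K^2+\wt M^2).
\]
So $\wt{\mathcal K}^{-1}\wt{\mathcal L}$ has eigenvalues $1$, $1$ and $\wt A\wt M$. We have $\wt A_9\wt M=F^\infty\in[1,1+\delta]$ on $T^{\rm high}$, which gives the factor $\delta/(2+\delta)$. For the lower bound, apply Lemma \ref{lem:lower} with $L=M$ and $B=\omega_BA$ at the maximizer of $F^\infty$.
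\end{proof}

By Theorems \ref{thm:main} and \ref{thm:bsr}, scheme \eqref{eq:relax} has a smaller smoothing factor than every such BSR, although it performs no Schur complement solve.

\section{Multigrid convergence}\label{sec:conv}

We now bound the convergence of the actual method for the Dirichlet problem \eqref{eq:complex} on the unit square. Let $1/h\ge4$ be even. We use bilinear interpolation $P$, restriction $P^T$ and the Galerkin operator $H_{2h}=P^THP$, which is the matrix of \eqref{eq:complex} on the coarse grid. The two-grid error-propagation operator is
\[
E_h(\nu_1,\nu_2)=S^{\nu_2}(I-PH_{2h}^{-1}P^TH)S^{\nu_1}.
\]
On each grid, errors are measured in the norm $\|\psi\|_h^2=\psi^*(K^2+\sigma^2M^2)^{1/2}\psi$.

\subsection{Two-grid convergence}

We use the classical decomposition into sine modes \cite[Chapter 3]{TOS}. The orthonormal discrete sine vectors, with frequencies $\bt\in(\pi h\mathbb Z)^2\cap(0,\pi)^2$, diagonalize $K$, $M$ and the $Q_j$, and the eigenvalues are the symbols. A mode with $\theta_1=\pi/2$ or $\theta_2=\pi/2$ is annihilated by $P^T$. It gives a $1\times1$ block of $E_h$ of modulus at most $\hat\mu^{\nu_1+\nu_2}$.

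The other modes form groups of four, one for each $\bt\in(0,\pi/2)^2$ on the grid. We number them $j=0,1,2,3$. Their variables are $(x,y)$, $(x',y)$, $(x,y')$, $(x',y')$, and the last three are high frequencies. The image under $P$ of the corresponding coarse mode has coefficients $2c_j$, where $c=(xy,-x'y,-xy',x'y')$. Put
\[
w_j=c_j^2\wt H_j,\qquad
q_j=\frac{c_j\wt H_j^{1/2}}{(\sum_kw_k)^{1/2}},\qquad
\kappa=\frac{\sum_j|w_j|}{|\sum_jw_j|},\qquad
\xi=1-\frac{|w_0|}{\sum_j|w_j|},
\]
with principal square roots. Thus $q^Tq=1$ and $\|q\|_2^2=\kappa$.

On both grids, multiply each sine coefficient by the square root of the corresponding eigenvalue of $H$ or $H_{2h}$. The norms then become Euclidean. On each group, $P$ becomes $q$ and $H_{2h}^{-1}P^TH$ becomes $q^T$, so the coarse-grid correction becomes $Z=I-qq^T$.

\begin{lemma}\label{lem:block}
Let $D=\operatorname{diag}(D_0,\dots,D_3)$, with $|D_0|^2\le B_0$ and $|D_j|^2\le B_1\le B_0$ for $j\ge1$. Then
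\[
\|DZD\|_2\le\kappa\,\big(B_1+\xi(B_0-B_1)\big).
\]
\end{lemma}

\begin{proof}
A projection other than $0$ and $I$ has the same norm as its complementary projection \cite{Szyld}. Hence $\|Z\|_2=\|qq^T\|_2=\kappa$. Let $\Pi$ be the orthogonal projection onto $q^\perp$. From $Zq=0$ and $Z^T=Z$ we get $Z=\Pi^TZ\Pi$, so $\|DZD\|_2\le\kappa\|\Pi D\|_2^2$. Now $\|\Pi D\|_2^2$ is the maximum of $\sum_j|D_j|^2|v_j|^2$ over unit vectors $v\perp q$. Every such vector satisfies $|v_0|^2\le1-|q_0|^2/\|q\|_2^2=\xi$.
\end{proof}

The factor $\kappa$ measures how far the coarse-grid correction is from being orthogonal.

\begin{lemma}\label{lem:kappa}
For every group and every $\gamma>0$, $\kappa\le1.052$.
\end{lemma}

\begin{proof}
Let $m(x)=x^2(1+2x)$. Let $U_1$ be a random variable taking the values $t(x)$ and $t(x')$ with probabilities proportional to $m(x)$ and $m(x')$. Define an independent $U_2$ from $y$ in the same way. Set $U=U_1+U_2$ and $\bar U=\mathbb EU$. By \eqref{eq:Hsymbol}, $\kappa=\mathbb E|\zeta|$, where
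\[
\zeta=\frac{U+\imath\gamma}{\bar U+\imath\gamma}=\frac{U\bar U+\gamma^2+\imath\gamma(\bar U-U)}{\bar U^2+\gamma^2}.
\]
The Cauchy--Schwarz inequality gives $(\bar U^2+\gamma^2)(\gamma^2+U\bar U)\ge\gamma^2\bar U(\sqrt{\bar U}+\sqrt U)^2$. Therefore
\[
|\zeta|-\operatorname{Re}\zeta\le\frac{(\operatorname{Im}\zeta)^2}{2\operatorname{Re}\zeta}\le\frac{(\sqrt{\bar U}-\sqrt U)^2}{2\bar U}.
\]
Since $\mathbb E\zeta=1$, taking expectations yields $\kappa\le2-\mathbb E\sqrt U/\sqrt{\bar U}$.

With $s=xx'\le1/4$, we have $m(x)+m(x')=3-8s$ and
\[
\frac{(\mathbb E\sqrt{U_1})^2}{\mathbb EU_1}
=\frac{3-11s+4s^2+2s\sqrt{s(3+4s)}}{3-8s}
\ge\frac{3-11s+12s^2}{3-8s}\ge0.899 .
\]
The last step holds because $12s^2-3.808s+0.303$ has negative discriminant. The same estimate holds for $U_2$, so $\mathbb E\sqrt{U_i}\ge0.948\sqrt{\mathbb EU_i}$ for $i=1,2$. Finally, $\sqrt{U\bar U}\ge\sum_i\sqrt{U_i\,\mathbb EU_i}$ by Cauchy--Schwarz. Hence $\mathbb E\sqrt U\ge0.948\sqrt{\bar U}$.
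\end{proof}

It remains to control the low mode of each group. Define
\[
\chi_1=\frac{x'}x,\qquad\chi_2=\frac{y'}y,\qquad a=\chi_1\chi_2,\qquad b=\chi_1+\chi_2,\qquad n=\max\Big\{0,\frac{1-b}{1+2b}\Big\}.
\]
For the low mode, $(\alpha_1,\alpha_2,\alpha_3)=(a,\,b-1,\,2)/(1+a+b)$.

\begin{lemma}\label{lem:low}
The low mode satisfies $|\wt S_0|\le\hat\mu+\frac{16}{17}n$. If $b<1$, then
\[
\xi\le\frac b{1+b}=\frac{1-n}{2+n}\quad\text{for all }\gamma,\qquad\quad
\xi\le\frac{b^2}{1+b^2}=\frac{(1-n)^2}{2+2n+5n^2}\quad\text{for }\gamma\ge\frac34 .
\]
\end{lemma}

\begin{proof}
If $b\ge1$, then $\alpha_2\ge0$ and Theorem \ref{thm:main} applies. Let $b<1$.

We have $|Nd_3|^2=16+33\gamma^2+18\gamma^4+\gamma^6$. Comparing coefficients with \eqref{eq:Vsq} gives $|\omega d_3|\le8/17$. Also $|d_1/d_3|=\frac43|1+2z|/|4+z|\le8/3$. Since $p_2\le1/8<6\delta/25$, the point $(0,p_2,0)$ lies in $\mathcal P$. By \eqref{eq:Saffine} and the proof of Theorem \ref{thm:main},
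\[
|\wt S_0|\le\hat\mu+|p_1\omega d_1|+|p_3\omega d_3|
\le\hat\mu+\frac{16}{17}\,\frac{(1-b)(1+4a/3)}{(1+a+b)^2}.
\]
As $b^2\ge4a$, we have $(1+a+b)^2\ge1+2b+6a\ge(1+2b)(1+4a/3)$. This proves the first claim.

The function $t$ is decreasing, so the value of $t(x)+t(y)$ is smallest at the low mode. By \eqref{eq:Hsymbol}, each ratio $|w_j/w_0|$ is then largest at $\gamma=0$. There $w_0=\frac23\big(k(x)m(y)+m(x)k(y)\big)$ with $k(x)=2x^2(1-x)$, and similarly for the other modes. We have $k(x')=\chi_1k(x)$ and $m(x')\le\chi_1^2m(x)$, and likewise for $y$. Hence
\[
\frac1{1-\xi}=\sum_j\Big|\frac{w_j}{w_0}\Big|\le\max\big\{(1+\chi_1)(1+\chi_2^2),\ (1+\chi_1^2)(1+\chi_2)\big\}\le1+b .
\]
The last step uses $(1+\chi_1)\chi_2\le1-\chi_1^2\le1$ and the symmetric inequality.

Now let $\gamma\ge3/4$. For $x\ge1/2$ and any $y\in[0,1]$, \eqref{eq:Hsymbol} gives
\[
|\wt H(x',y)|^2-|\wt H(x,y)|^2=\tfrac{16}9(1+2y)^2(2x-1)\big(1+t(y)-2t(y)^2-2\gamma^2\big)\le0,
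\]
because $1+t-2t^2\le9/8\le2\gamma^2$. The same holds with the variables exchanged, so $|\wt H_j|\le|\wt H_0|$ for all $j$. Thus
\[
\frac1{1-\xi}\le(1+\chi_1^2)(1+\chi_2^2)=b^2+(1-a)^2\le1+b^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:tg}
For the Dirichlet problem on the unit square, every $\beta>0$ and every even $1/h\ge4$,
\[
\rho\big(E_h(1,0)\big)<0.32\qquad\text{and}\qquad\|E_h(1,1)\|_h<0.11 .
\]
\end{theorem}

\begin{proof}
The $1\times1$ blocks satisfy both bounds. On a group, $S$ is diagonal. Choose a diagonal $D$ with $D^2=S$, so that $ZS$ and $DZD$ have the same eigenvalues. Lemmas \ref{lem:block} and \ref{lem:low} give
\begin{align}
\rho(ZS)&\le\kappa R_1,&R_1&=\hat\mu+\tfrac{16}{17}\xi n,\label{eq:R1}\\
\|SZS\|_2&\le\kappa R_2,&R_2&=\hat\mu^2+\xi\left(\tfrac{32}{17}\hat\mu n+\tfrac{256}{289}n^2\right).\notag
\end{align}
By Lemma \ref{lem:kappa}, it suffices to prove $R_1\le0.304$ and $R_2\le0.1044$. This is clear for $n=0$. Let $0<n<1$, so that $b<1$.

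Suppose that $\gamma\le3/4$. Then $\hat\mu\le0.161$ and $\xi\le(1-n)/(2+n)$. Hence $\xi n\le1/8$ and $R_1<0.28$. Furthermore,
\[
0.078(2+n)-(1-n)(0.304n+0.886n^2)=0.156-0.226n-0.582n^2+0.886n^3 .
\]
The minimum of this cubic on $[0,1]$ is about $0.002$, at $n\approx0.584$, so the cubic is positive. Thus $R_2\le0.161^2+0.078<0.104$.

Suppose that $\gamma\ge3/4$. Then $\hat\mu\le0.2564$ and $\xi\le(1-n)^2/(2+2n+5n^2)$. We have
\begin{align*}
0.0505(2+2n+5n^2)-n(1-n)^2&=0.101-0.899n+2.2525n^2-n^3>0,\\
2(2+2n+5n^2)-125n^2(1-n)^2&=(2-5n)^2(1+6n-5n^2)\ge0 .
\end{align*}
Here the minimum of the cubic on $[0,1]$ is about $0.001$, at $n\approx0.237$. So $\xi n\le0.0505$ and $\xi n^2\le0.016$. This gives $R_1<0.304$ and
\[
R_2\le0.0658+0.483\cdot0.0505+0.886\cdot0.016<0.1044 .\qedhere
\]
\end{proof}

On fine grids the two-grid factor has the same limit as the smoothing factor.

\begin{theorem}\label{thm:limit}
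In the setting of Theorem \ref{thm:tg}, with $\beta$ fixed, $\rho\big(E_h(1,0)\big)\to1/17$ as $h\to0$.
\end{theorem}

\begin{proof}
As $h\to0$, we have $\gamma\to0$, $\omega\to16/17$ and $\hat\mu\to1/17$. All $1\times1$ blocks are bounded by $\hat\mu$, and the one at $\bt=(\pi/2,\pi h)$ tends to $1/17$. It remains to show that $\limsup\rho(ZS)\le1/17$ along any sequence of groups. By compactness we may assume that their low frequencies converge to some $\bt\in[0,\pi/2]^2$.

If $\bt=0$, then $b\to0$, so $\xi\to0$ by Lemma \ref{lem:low}. The triangle inequality gives $\kappa\le1/(1-2\xi)\to1$, and \eqref{eq:R1} yields the claim.

If $\bt\ne0$, the blocks converge to the block at $\bt$ with $\gamma=0$. There $q$ is a real unit vector, $Z$ is an orthogonal projection, and $S=I-\frac{16}{17}\operatorname{diag}(F_j)$, where $F_j$ is the value of $F^0$ at mode $j$. It suffices to prove
\[
1\le\sum_jF_jv_j^2\le\frac98\qquad\text{for all real unit vectors }v\perp q .
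\]
Lemma \ref{lem:ends} gives the upper bound, and also the lower bound if $F_0\ge1$. So let $F_0<1$, which forces $b<1$. By continuity we may assume $\chi_1,\chi_2>0$. Then $p_2>0$ at every mode, so $F_j>1$ for $j\ge1$. From $v\perp q$ and Cauchy--Schwarz,
\[
w_0v_0^2\le\Big(\sum_{j\ge1}\frac{w_j}{F_j-1}\Big)\Big(\sum_{j\ge1}(F_j-1)v_j^2\Big).
\]
The lower bound therefore follows from $J_1+J_2+J_3\le J_0$, where $J_j=\frac3{2xy}\,w_j/|F_j-1|$.

In terms of $(A,B,C)=(x'y',\,xy'+x'y,\,xy)$, a mode has
\[
\tfrac32w=C^2(4A+6B),\qquad F^0-1=AB/6+C(B-C).
\]
The quotient of these is homogeneous of degree one. For the four modes, $(A,B,C)$ equals $xy$ times $(a,b,1)$, $(\chi_2,1+a,\chi_1)$, $(\chi_1,1+a,\chi_2)$ and $(1,b,a)$. Hence
\begin{gather*}
J_0\ge\frac{4a+6b}{1-b},\qquad
J_3\le\frac{6a^2(4+6b)}{b}\le15ab,\\
J_i\le\frac{4a+6\chi_i(1+a)}{1+a-\chi_i}\le\frac{4a+6\chi_i}{1-\chi_i}\quad(i=1,2),
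\end{gather*}
where the bound on $J_3$ uses $a\le b^2/4$ and $b<1$. We conclude that
\[
J_0-J_1-J_2\ge\frac{4a}{1-b}+\Big(\frac{6}{1-b}-4\Big)\sum_{i=1}^2\frac a{1-\chi_i}
\ge a\Big(\frac{16}{1-b}-8\Big)\ge16ab\ge J_3 .\qedhere
\]
\end{proof}

\subsection{Multigrid performance}

Let $1/h$ be a power of two. The $W(1,1)$-cycle replaces the coarse solve in $E_h(1,1)$ by two recursive cycles, and solves exactly on a fixed coarsest grid. One cycle costs $O(h^{-2})$ operations, with a constant independent of $\beta$.

\begin{theorem}\label{thm:W}
For the Dirichlet problem on the unit square, the error-propagation operator $E_h^W$ of the $W(1,1)$-cycle with relaxation \eqref{eq:relax} satisfies $\|E_h^W\|_h\le0.14$, for every $\beta>0$ and any number of levels.
\end{theorem}

\begin{proof}
On the coarsest grid the operator is zero. On the other grids,
\[
E_h^W=E_h(1,1)+SP\,(E_{2h}^W)^2\,H_{2h}^{-1}P^THS .
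\]
The maps $P$ and $H_{2h}^{-1}P^TH$ act on disjoint groups as $q$ and $q^T$. By Lemma \ref{lem:kappa}, each has norm at most $\sqrt{1.052}$. By Theorem \ref{thm:main} and Lemma \ref{lem:low}, $\|S\|_h\le\mu_*+16/17<1.2$. If $\|E_{2h}^W\|_{2h}\le0.14$, then Theorem \ref{thm:tg} gives
\[
\|E_h^W\|_h\le0.11+1.052\cdot1.2^2\cdot0.14^2<0.14 .
\]
The claim follows by induction.
\end{proof}

\begin{remark}
The constants in Theorems \ref{thm:tg} and \ref{thm:W} are upper bounds over all parameters, and we do not claim that they are sharp. The $W$-cycle factors measured in \cite{He} for two steps of BSR, with exact or inner multigrid Schur complement solves, are about $0.09$. We report no numerical experiments here.
\end{remark}

\section{Conclusion}\label{sec:concl}

For the $Q_1$ discretization of the two-dimensional Poisson control problem on uniform grids, the smoothing factor $1/3$ can be improved while removing the Schur complement solve. Interpolating the reciprocal symbol at three frequencies gives a nine-point relaxation whose smoothing factor is always below $0.2564$ and tends to $1/17$ on fine grids. Its worst case and its fine-grid limit are both optimal among nine-point stencils for the complex system. On the unit square, the resulting two-grid method and $W(1,1)$-cycle converge with explicit bounds independent of $h$ and $\beta$. The convergence proofs rely on the sine basis. General domains, $V$-cycles and three dimensions are not covered.

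\end{document}
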